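# How Greedy Can Langevin Boosting Be?

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic Gradient Langevin Boosting (SGLB) perturbs the gradient twice: once to choose a tree and once to fit its leaves. Its global convergence is known in a limit where the first perturbation drowns the gradient, so the tree structures no longer depend on the labels. This paper determines exactly which levels of selection noise preserve global convergence. Let $\epsilon$ be the learning rate, $\beta$ the inverse temperature, $\gamma$ the shrinkage, and $\rho$ the standard deviation of the selection noise. Under a weak learning condition, global convergence holds for all regular losses if and only if $\rho\gg\sqrt{\epsilon/\beta}+1/\beta$ and $\epsilon\beta\gamma\min(1,\rho^2)\to0$. Thus, exactly greedy trees can prefer a wrong minimum, and so can completely random ones. The original SGLB lies between the two thresholds. As a consequence, it converges globally at a fixed learning rate, where its trees are asymptotically greedy.

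## 1. Introduction

Gradient boosting chooses each weak learner to fit the current gradient. Ustimenko and Prokhorenkova (2021) showed that shrinkage and Gaussian noise turn it into a global optimizer, called SGLB. Their analysis sends the learning rate $\epsilon$ to zero at a fixed inverse temperature $\beta$.

In this limit, the algorithm stops being greedy. The distribution of its trees is within $\mathcal O(\sqrt{\epsilon\beta})$ of that of a tree fitted to pure noise, which is why the limiting diffusion has a constant preconditioner. The algorithm is used far from this limit: the synthetic experiment of the original paper has $\epsilon\beta=100$. It is natural to ask whether global convergence is compatible with greedy trees, and how much selection noise it requires.

We treat the selection noise as a free parameter and find a necessary and sufficient condition, which is two-sided. With too little noise, greedy selection acts as a ratchet: the model can move down a valley but can hardly climb it. With too much noise, a needed tree can be skipped for so long that shrinkage erases the global minimizer. Between these thresholds, the stationary distribution has the same exponential rates as the Gibbs distribution.

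Section 2 reviews related research. Sections 3 and 4 give the notation and the algorithm. Section 5 states the results: sufficiency in Theorem 1, necessity in Theorem 2, and convergence at a fixed learning rate in Corollary 1. They are proved in Section 6. Section 7 shows that the weak learning condition cannot be dropped, and Section 8 concludes.

## 2. Related Work

**Langevin boosting.** The diffusion limit of SGLB was applied to uncertainty estimation by Malinin et al. (2021). Ustimenko and Beznosikov (2024) bounded the error of this approximation on finite time intervals. Ustimenko et al. (2023) related boosting with shrinkage and strongly randomized splits to kernel ridge regression. None of these results gives non-convex global convergence when $\epsilon\beta$ stays away from zero. The original paper also asks whether boosting has convergence guarantees at a constant learning rate. Corollary 1 gives one for non-convex losses.

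**Choice of directions.** Guarantees for Langevin optimization are available when all coordinates are updated (Raginsky et al., 2017; Naldi et al., 2026). Coordinate and block versions have been analyzed with selection independent of the state (Ding et al., 2021; Burns et al., 2024). A state-dependent preconditioner needs a correction term to preserve the Gibbs distribution (Ma et al., 2015), and adaptive coordinate selection can make a Gibbs sampler fail (Łatuszyński et al., 2013). We identify when greedy selection, without any correction, is harmless for optimization.

**Small noise.** Invariant measures under small noise are the subject of Freidlin and Wentzell (1998) and Kifer (1988). Azizian et al. (2024) developed this theory for SGD with smooth non-degenerate noise. It does not directly apply here, since the covariance becomes singular and discontinuous in the limit. We borrow its idea that climbs are time reversals of descents. We also use an induction over sublevel sets, as in simulated annealing (Hajek, 1988). The ratchet resembles follow-the-leader processes in bandit theory (Mandelbaum, 1987).

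## 3. Background

### 3.1. General Setup

We are given $N$ examples and a finite set $S$ of tree structures. The prediction vectors of structure $s$ form a subspace $V_s\subset\mathbb R^N$. The orthoprojector $P_s$ onto $V_s$ averages a vector within each leaf. Predictions of ensembles form the space $V=\sum_sV_s$ of dimension $d$.

For the empirical loss $\mathcal L_N(F)=\frac1N\sum_iL(F_i,y_i)$, define on $V$
$$U=N\big(\mathcal L_N-\min_V\mathcal L_N\big),\qquad g=\nabla U .$$
Thus $g$ is the projection onto $V$ of the vector of per-example derivatives. A tree learner is a Borel family of distributions $p(s|z)$ on $S$. Least squares split selection sees a target only through its projection onto $V$, so we take $z\in V$.

### 3.2. Stochastic Gradient Langevin Boosting

We write
$$b=\beta/N,\qquad \kappa=\epsilon b,\qquad \sigma=\sqrt{2/\kappa},\qquad a=1-\gamma\epsilon .$$
At each step, SGLB multiplies the model by $a$ and adds a tree. The structure and the leaf values are fitted to two independent Gaussian perturbations of the gradient, both with standard deviation $\sigma$. We use exact gradients throughout.

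## 4. SGLB with Adjustable Selection Noise

**Algorithm 1.** Given $\epsilon,\beta>0$ and $\gamma,\rho\ge0$, start from $F_0=0$ and repeat:

1. Sample independent standard Gaussian vectors $\zeta,\zeta'$ in $V$.
2. Sample a structure $s\sim p\big(\cdot\,|\,g(F_\tau)+\rho\zeta'\big)$.
3. Set $F_{\tau+1}=aF_\tau-\epsilon P_s\big(g(F_\tau)+\sigma\zeta\big)$.

The original SGLB has $\rho=\sigma$. The choice $\rho=0$ selects trees as classic boosting does, while $\rho\to\infty$ selects them blindly. We measure performance by the long-run excess loss
$$\mathcal E=\limsup_{\tau\to\infty}\mathbb E\,\mathcal L_N(F_\tau)-\min_V\mathcal L_N .$$

## 5. Convergence of Greedy SGLB

We make two assumptions.

- **Weak learning.** There is $\theta\in(0,1]$ such that $|P_sz|\ge\theta|z|$ whenever $p(s|z)>0$.
- **Regular loss.** The gradient $g$ is Lipschitz, and $\langle x,g(x)\rangle\ge c|x|^2-C$ for some $c,C>0$. The function $U$ is either real-analytic, or $C^3$ with non-degenerate critical points.

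The first assumption holds for greedy stumps, for best-fitting trees of any fixed depth, and for constant-factor approximations of these. Indeed, $\max_s|P_sz|$ is a norm on $V$; compare the minimal cosine angle of Lu and Mazumder (2020). The second holds, for example, for the sigmoid-smoothed 0-1 loss plus an arbitrarily small fixed ridge term.

A *regime* is a sequence of parameter tuples $(\epsilon,\beta,\gamma,\rho)$ with
$$\epsilon\to0,\qquad\gamma\to0,\qquad\beta\to\infty,\qquad\log(1/\epsilon)=o(\beta).$$
The parameters are constant within each run, and the dataset is fixed. The product $\epsilon\beta$ may tend to zero or grow arbitrarily fast. Consider the conditions
$$\frac{\sqrt{\epsilon/\beta}+1/\beta}{\rho}\to0,\tag{W1}$$
$$\epsilon\beta\gamma\min(1,\rho^2)\to0.\tag{W2}$$

**Theorem 1.** *Assume weak learning and a regular loss. In a regime satisfying (W1) and (W2), Algorithm 1 eventually has a unique invariant distribution $\pi$, and $\mathcal E\to0$. Moreover, for every Borel set $A\subset V$,*
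$$-\inf_{\operatorname{int}A}U\le\liminf\frac{\log\pi(A)}b\le\limsup\frac{\log\pi(A)}b\le-\inf_{\overline A}U .$$

**Theorem 2.** *Suppose that a regime violates (W1) or (W2). Then there is a regular loss on four examples with two binary features for which Algorithm 1 with greedy stumps has $\mathcal E\not\to0$. More precisely, the unique global minimizer has a neighborhood $A$ such that, along a subsequence of the regime and from every initial point,*
$$\limsup_{T\to\infty}\frac1T\sum_{\tau<T}\mathbb P(F_\tau\in A)\le e^{-c\beta}$$
*for some $c>0$.*

In particular, $\rho=0$ fails in every regime. When $\epsilon\beta\ge1$ and $\rho\le1$, the two conditions read
$$\epsilon\ll\rho/\sigma\ll\gamma^{-1/2}.$$
The choice $\rho=\sigma$ satisfies both conditions in every regime. For this choice, the learning rate need not vanish at all.

**Corollary 1.** *Assume weak learning and a regular loss. There is $\epsilon_0>0$ such that, for every fixed $\epsilon\le\epsilon_0$, the original SGLB satisfies $\mathcal E\to0$ as $\beta\to\infty$ and $\gamma\to0$, at arbitrary relative rates.*

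Here $\sigma\to0$. So a best-fit learner picks the greedy tree with probability tending to one at every point where that tree is unique.

## 6. Proofs

### 6.1. Preliminaries

Constants $c,C>0$ do not depend on $(\epsilon,\beta,\gamma,\rho)$. Claims about a regime hold from some term of the sequence onward. We write $A\lesssim B$ if $A\le e^{o(b)}B$, uniformly over the points concerned, and $A\asymp B$ if this holds in both directions. Note that $\epsilon\asymp1$.

Let $K$ be the transition kernel and $q_s(x)=\mathbb E\,p(s|g(x)+\rho\zeta')$. For $\rho>0$, put $\bar q_s=\mathbb E\,p(s|\rho\zeta')$. Cauchy–Schwarz, applied to the Gaussian likelihood ratio, gives
$$q_s(x)\ge\bar q_s^{\,2}\exp\big(-|g(x)|^2/\rho^2\big).\tag1$$

For a unit vector $e$, let $\Gamma(e)$ be the convex cone of all $z\ne0$ with $\big|z/|z|-e\big|<\theta/2$. Its Gaussian measure $p_0>0$ does not depend on $e$. Weak learning and the inclusion $\Gamma(e)+\Gamma(e)\subset\Gamma(e)$ show that every $z\in\Gamma(e)$ satisfies
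$$p(s|z)>0\ \Rightarrow\ |P_se|\ge\theta/2,\qquad\quad\mathbb P\big(z+\rho\zeta'\in\Gamma(e)\big)\ge p_0.\tag2$$

Put $\chi=\min(\kappa,1+\rho^{-2})$, with $\chi=\kappa$ if $\rho=0$.

**Lemma 1.** *Fix $\lambda\in(0,1)$. There are $\epsilon_1,C>0$, and $c_\delta>0$ for every $\delta>0$, such that for $\epsilon\le\epsilon_1$, $\gamma\le1$, and all $x$,*
$$\log\frac{Ke^{\lambda bU}(x)}{e^{\lambda bU(x)}}\le-c_\delta\chi\,\mathbf 1_{\{|g(x)|\ge\delta\}}+C\epsilon+\kappa\gamma\big(C\epsilon|x|^2-\lambda\langle x,g(x)\rangle\big).$$
*The last term is bounded above by a constant times $\kappa\gamma$.*

*Proof.* By smoothness, the increment of $\lambda bU$ is at most
$$\kappa\gamma\big(C\epsilon|x|^2-\lambda\langle x,g\rangle\big)-(\lambda-C\epsilon)\kappa|P_sg|^2-\lambda\sqrt{2\kappa}\langle P_sg,\zeta\rangle+C\epsilon|\zeta|^2 .$$
Given $s$, the exponential moment of the last two terms is at most $\exp\big((\lambda^2+C\epsilon)\kappa|P_sg|^2+C\epsilon\big)$. Since $\lambda^2<\lambda$, it remains to bound $\mathbb E e^{-c\kappa|P_sg|^2}$ for $|g|\ge\delta$.

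The vector $g+\rho\zeta'$ misses $\Gamma(g/|g|)$ with probability at most
$$\min\big\{1-p_0,\ \mathbb P(\rho|\zeta'|\ge\theta\delta/4)\big\}\le e^{-u},\qquad u=c(1+\rho^{-2}),$$
where $c$ now depends on $\delta$. By (2), the expectation is at most $1-(1-e^{-u})(1-e^{-c\kappa})$. As $u\ge c$, this is at most $e^{-c_\delta\chi}$. The last assertion follows from dissipativity. ∎

In every regime, $\epsilon=o(\chi)$. Condition (W2) says that $\kappa\gamma=o(\chi)$. So under (W2), for fixed $\lambda$ and $\delta$,
$$Ke^{\lambda bU}\le e^{-c\chi}e^{\lambda bU}\ \text{ on }\{|g|\ge\delta\},\qquad Ke^{\lambda bU}\lesssim e^{\lambda bU}\ \text{ on }V.\tag3$$

We also need a localized version. Let $D$ be a component of $\{U<t\}$ for a regular value $t$. Let $\phi=e^{\lambda bU}$ on $D$ and $\phi=e^{\lambda bt}$ elsewhere. The other components are at a positive distance from $D$, so one step reaches them with probability at most $e^{-cb/\epsilon}$. Hence, with a smaller $c$,
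$$K\phi\le\phi\ \text{ off }D,\qquad K\phi\le Ke^{\lambda bU}+e^{-cb/\epsilon}\ \text{ on }D.\tag4$$

The following standard facts are proved in Appendix A.

**Lemma 2.** *The set $\{g=0\}$ has finitely many components $Z_j$, and $U$ equals a constant $t_j$ on each. For some $\vartheta\in(0,1)$,*
$$|g(x)|\ge c\min\big(1,\min_j|U(x)-t_j|\big)^\vartheta .$$
*For small $\delta$, the set $\{|g|\le\delta\}$ is a disjoint union of compact neighborhoods $Z_j(\delta)$ that shrink to $Z_j$. Any two points of $Z_j(\delta)$ are joined inside it by a curve of length at most $C$.*

### 6.2. Proof of Theorem 1

We show that the density of $\pi$ relative to $e^{-bU}$ is constant up to subexponential factors, in an averaged sense. We first compare nearby points by steering the chain and its time reversal. We then join these comparisons by induction over the critical values.

**The invariant density.** By (2), the structures with $\bar q_s\ge p_0/|S|$ span $V$. Call them $s_1,\dots,s_k$. Using them in succession, and applying (1), shows that $K^k(x,dy)$ has an absolutely continuous part bounded below on compact sets of pairs $(x,y)$.

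Together with the drift (3), this verifies the hypotheses of the geometric ergodic theorem (Meyn and Tweedie, 1993, Theorem 15.0.1). So $\pi$ exists, is unique, and integrates $e^{\lambda bU}$, and $\mathbb E U(F_\tau)\to\int U\,d\pi$. The kernel preserves absolute continuity, and $K^k$ strictly reduces any nonzero singular mass. Therefore $\pi(dx)=h(x)e^{-bU(x)}dx$ for some $h$.

Let $\varphi_s$ be the density of $\mathcal N(0,2\epsilon b^{-1}I)$ on $V_s$. After a change of variables, stationarity reads $h=K^\dagger h$ almost everywhere, where
$$K^\dagger\psi(x)=a^{-d}\sum_s\int_{V_s}\psi(y)\,e^{b(U(x)-U(y))}q_s(y)\,\varphi_s\big(\xi-\epsilon P_sg(y)\big)\,d\xi,\qquad y=\frac{x+\xi}a .$$
Replace $h$ by its version $\liminf_n(K^\dagger)^nh$. By Fatou's lemma, $h\ge K^\dagger h$ then holds everywhere.

For a Borel set $A$, put $\psi_A=\sum_{n\ge0}(1-\epsilon)^nK^n\mathbf 1_A$. Then $\psi_A\ge\mathbf 1_A$, $\psi_A\ge(1-\epsilon)K\psi_A$, and $\int\psi_A\,d\pi=\pi(A)/\epsilon$. Consequently,
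$$\psi_A\gtrsim1\text{ on }B\quad\Longrightarrow\quad\pi(A)\gtrsim\pi(B).\tag5$$

**Scales.** Define
$$r_0=\epsilon+\frac1b,\qquad\omega=\gamma+r_0\log\frac1\epsilon+\frac{\sqrt{r_0/b}}\rho,\qquad\eta=\omega^{1/5},$$
$$r=r_0/\eta^2,\qquad r_1=r_0/\eta^3,\qquad\ell_0=\sqrt{\epsilon r}.$$
By (W1), $\omega\to0$. We have $\epsilon/\eta\le\ell_0\le r=\eta r_1\le\eta^3$ and $b\eta r\ge1/\eta$. Moreover,
$$\frac\epsilon\rho\le\kappa\omega,\qquad\frac{\epsilon r_0}{\rho^2}\le\kappa\omega^2,\qquad\frac{r_1^2}{\rho^2}\le(\kappa+1)\eta^4.\tag6$$
Put $c_1=p_0\theta^2/16$. In the next two lemmas, $x$ ranges over a fixed compact set.

**Lemma 3.** *Let $e$ be a unit vector, and suppose that $|g(x)|\le3r_1$ or $e=g(x)/|g(x)|$. Let either $\psi=\psi_A$ and $\ell\in[\ell_0,r]$, or $\psi=h$ and $\ell=r$. Then there is a point $y$ with*
$$|y-x|\le2\ell,\qquad\langle e,y-x\rangle\le-c_1\ell,\qquad\psi(y)\le e^{Cb\eta r}\psi(x).$$

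We call such a move a *link*. Along $\mathcal O(1/r)$ links, $\psi$ grows by a factor of at most $e^{o(b)}$.

*Proof.* Put
$$\alpha=\eta r/\ell\ge\eta,\qquad u=\alpha+|g(x)|,\qquad n=\lfloor\ell/(\epsilon u)\rfloor .$$
Both $\ell/\epsilon$ and $\ell/(\epsilon\alpha)$ are at least $1/\eta$, so $n\to\infty$. Also, $n\epsilon\le\ell/\alpha\to0$ and $n\kappa\alpha^2\le b\eta r$.

Run an auxiliary chain from $Y_0=x$ for $n$ steps, stopping if it leaves the ball $B(x,2\ell)$. At a state $Y$, let $\bar z=0$ if $\kappa\ge1$ and $|g(x)|\le3r_1$. Otherwise let $\bar z=g(Y)$. Sample
$$s\sim p(\cdot|\bar z+\rho\zeta'),\qquad\xi=-\epsilon P_s\big(g(Y)+\alpha e+\sigma\zeta\big).$$
Move to $Y'=aY+\xi$ if $\psi=\psi_A$, and to $Y'=(Y+\xi)/a$ if $\psi=h$.

*Displacement.* Inside the ball, $g(Y)+\alpha e=ue+\mathcal O(r_1)$. Thus each increment consists of $-\epsilon uP_se$, a drift error $\mathcal O(\epsilon(r_1+\gamma))$, and centered noise. The first terms have total length at most $\ell$. The errors sum to $\mathcal O(\eta\ell)$. By Doob's inequality, the maximal accumulated noise has second moment at most $Cn\epsilon/b\le C\eta\ell^2$. Hence the chain stays in the ball with probability $1-o(1)$.

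At each step, $\bar z+\rho\zeta'\in\Gamma(e)$ with conditional probability at least $p_0/2$. If $|g(x)|>3r_1$, this follows from (2), since $g(Y)\in\Gamma(e)$. Otherwise $|\bar z|/\rho\to0$ by (6). So $|P_se|^2$ has conditional mean at least $2c_1$. By the martingale law of large numbers, the event
$$E=\{\text{no exit, and }\langle e,Y_n-x\rangle\le-c_1\ell\}$$
has probability at least $1/2$.

*Cost.* Compare the densities of $(\bar z+\rho\zeta',s,\xi)$. For $\psi=\psi_A$, we get $K\psi(Y)=\mathbb E[e^I\psi(Y')]$ with $I=I_1+I_2$ and $Y^\circ=Y$ below. For $\psi=h$, we get $K^\dagger\psi(Y)=\mathbb E[e^I\psi(Y')]$ with $I=I_1+I_2+I_3$ and $Y^\circ=Y'$. Here
$$I_1=-\frac{\alpha\langle P_se,\zeta\rangle}\sigma-\frac{\alpha^2|P_se|^2}{2\sigma^2},\qquad I_2=\frac{\langle\zeta',g(Y^\circ)-\bar z\rangle}\rho-\frac{|g(Y^\circ)-\bar z|^2}{2\rho^2},$$
$$I_3=-d\log a+b\Big[U(Y)-U(Y')+\tfrac12\langle\xi,g(Y)+g(Y')\rangle\Big]+\frac\kappa4\big(|P_sg(Y)|^2-|P_sg(Y')|^2\big).$$

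We claim that $I$ is a martingale difference of variance at most $C\kappa\alpha^2$, plus a term whose mean absolute value is at most $C\kappa\alpha^2$. This is clear for $I_1$. By (6), $|g(Y)-\bar z|^2/\rho^2\le C\kappa\eta^4$, which settles the case $\psi=\psi_A$.

For $\psi=h$ we have $\alpha=\eta$. Given $(\zeta',s)$, the increment $\Delta=Y'-Y$ satisfies $|\mathbb E\Delta|\le C\epsilon$ and $\mathbb E|\Delta|^2\le C\epsilon r_0$. By Taylor's formula, $g(Y')-g(Y)$ has conditional mean $\mathcal O(\epsilon)$.

The linear term of $I_2$ therefore has mean $\mathcal O(\epsilon/\rho)$. Its second moment, and the mean absolute value of the quadratic term, are $\mathcal O(\epsilon r_0/\rho^2+\kappa\eta^4)$. By (6), all three are $\mathcal O(\kappa\eta^2)$.

Since $\xi=\Delta-\gamma\epsilon Y'$, the bracket in $I_3$ is $\mathcal O(|\Delta|^2+\gamma\epsilon)$. The last term of $I_3$ is $\kappa\,\mathcal O(|\Delta|+|\Delta|^2)$. Thus $\mathbb E|I_3|\le C\kappa(r_0+\gamma)\le C\kappa\eta^2$, and the claim follows.

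The sum $\Sigma$ of the terms $I$ along the stopped chain satisfies $\mathbb E|\Sigma|\le Cb\eta r$. Jensen's inequality, conditionally on $E$, gives $\mathbb E[e^\Sigma;E]\ge e^{-Cb\eta r}$. Iterating the one-step inequality for $\psi$ gives
$$\psi(x)\ge(1-\epsilon)^n\,\mathbb E\big[e^\Sigma\psi(Y_n);E\big].$$
So some outcome $y=Y_n$ in $E$ has the required properties. ∎

**Lemma 4.** *Let $\psi=h$ or $\psi=\psi_A$. From $x$ there is a polygonal path $x^{(0)}=x,x^{(1)},\dots$ with edges of length at most $2r$, ending at its first vertex with $|g|<r_1/2$. The function $U$ is at most $U(x)$ on the path, and*
$$U(x^{(i+1)})\le U(x^{(i)})-\tfrac12c_1r|g(x^{(i)})|,\qquad\psi(x^{(i)})\lesssim\psi(x).$$

We call this path a *descent*.

*Proof.* Use links with $e=g/|g|$ and $\ell=r$. Since $r=o(r_1)$, smoothness gives the assertions about $U$. It remains to count the links.

Each link lowers $U$ by at least $r^2$, so only $\mathcal O(1)$ vertices have $U$ within $r^2$ of a critical value. By Lemma 2, the number of vertices where this distance lies in $[2^{-m-1},2^{-m}]$ is $\mathcal O(1+2^{-m(1-\vartheta)}/r)$. The number where it exceeds $1$ is $\mathcal O(1/r)$. Summing over $0\le m\le2\log_2(1/r)$ gives $\mathcal O(1/r)$ links. ∎

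Put $\widehat Z_j=Z_j(2r_1)$ and $H_j=e^{bt_j}\pi(\widehat Z_j)$.

**Lemma 5.** *We have $h\gtrsim H_j$ on $\widehat Z_j$.*

*Proof.* Fix $x,y\in\widehat Z_j$ and let $A=B(y,8\ell_0/c_1)$. A link aimed at a target at distance at least $4\ell/c_1$ reduces that distance by at least $c_1\ell/2$.

Place targets at spacing $r$ along the curve from $x$ to $y$ given by Lemma 2. Approach them in turn by links for $\psi_A$ with $\ell=r$. All visited points are within $\mathcal O(r)$ of the curve, so they satisfy $|g|\le3r_1$. Then approach $y$ with $\ell=r/2,r/4,\dots$ as long as $\ell\ge\ell_0$. We reach $A$ in $\mathcal O(1/r+\log(1/\epsilon))=\mathcal O(1/r)$ links. By (5), $\pi(A)\gtrsim\pi(\widehat Z_j)$.

In the inequality $h(y)\ge(K^\dagger)^kh(y)$, keep only the structures $s_1,\dots,s_k$ and increments $|\xi_i|\le C\ell_0$. The Gaussian factors are at least $e^{-Cb\ell_0^2/\epsilon}=e^{-Cbr}$. The selection probabilities are $\gtrsim1$ by (1) and (6). The factors involving $U$ are also $\gtrsim1$.

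The summation map $\prod_iV_{s_i}\to V$ is onto, and $|a^{-k}y-y|\le\ell_0$. So, for large $C$, Lebesgue measure on these increments gives the endpoint a density of at least $c\ell_0^{kd}\gtrsim1$ on $A$. Therefore
$$h(y)\gtrsim\int_Ah\asymp e^{bt_j}\pi(A)\gtrsim H_j.\qquad∎$$

**Induction over critical values.** Call an open set $D$ *flat with height $H$*, where $H$ is a positive sequence, if every compact $A\subset D$ satisfies
$$\inf_Ah\gtrsim H,\qquad\int_Ah\lesssim H.$$
Let $t$ be a critical value, and let $t'$ be the next one, or $\infty$ if there is none. Assume that all components of $\{U<t\}$ are flat. This is vacuous for $t=0$. We show that each component $D$ of $\{U<t'\}$ is flat.

*Step 1: adjacent heights agree.* Let $D'$ be a component of $\{U<t\}$ with height $H'$. Let $Z_j$ have $t_j=t$ and meet $\overline{D'}$. We prove that $H_j\asymp H'$.

Let $x_*$ minimize $U$ on $Z_j(r_1)\cap\overline{D'}$. A gradient flow line started in $D'$ very close to $Z_j$ must leave $Z_j(r_1)$. It loses at least $cr_1^2$ in $U$ while $|g|$ rises from $r_1/2$ to $r_1$. Hence $U(x_*)\le t-cr_1^2$. The point $x_*$ lies in $D'$ and is not critical, so $|g(x_*)|=r_1$.

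The ball $B=B(x_*,r^2)$ therefore lies in $D'\cap\widehat Z_j$, and $|g|\ge r_1/2$ on it. Its volume is $\asymp1$, since $r\ge1/b$.

Every descent from $B$ stays in $D'$ and is below the level $U(x_*)$ after one link. It cannot end in $Z_j(r_1)$, so it ends near another critical component. On the way it crosses a fixed shell around $Z_j$ where $|g|\ge c$, and it loses a fixed amount of $U$ there. Hence, for each small fixed $\delta$, it has a vertex in the compact set
$$A=D'\cap\{t-2\delta\le U\le t-\delta\}.$$

Descents for $h$ give $h\gtrsim H'$ on $B$, and so $H_j\gtrsim H'$. Descents for $\psi_A$, together with (5) and Lemma 5, give
$$H_je^{-bt}\lesssim\pi(B)\lesssim\pi(A)\lesssim H'e^{-b(t-2\delta)}.$$
Letting $\delta\to0$ proves the claim.

*Step 2: a common height.* For small $\delta>0$, gradient flow retracts $D$ onto $D\cap\{U\le t+\delta\}$. These sets are compact and connected, so their intersection $D\cap\{U\le t\}$ is connected.

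This intersection is a finite union of closures $\overline{D'}$ and critical components at level $t$. Two such closures can meet only at critical points. By Step 1, all the corresponding heights $H'$ and $H_j$ are equivalent to one sequence $H$.

*Step 3: the lower bound.* A descent for $h$ from a compact subset of $D$ ends in some $\widehat Z_j\subset D$. There $h\gtrsim H$, by Lemma 5 if $t_j=t$ and by the induction hypothesis otherwise. So $h\gtrsim H$ at the starting point.

*Step 4: the upper bound.* Fix a small $\delta$. Let $A$ be the union of $D\cap\{t-2\delta\le U\le t-\delta\}$ and the sets $\widehat Z_j\subset D$ with $t_j=t$. Then $\pi(A)\lesssim He^{-b(t-2\delta)}$. Every descent from $D\cap\{|U-t|\le\delta\}$ has a vertex in $A$. By (5) and the induction hypothesis,
$$\int_{D\cap\{U\le t+\delta\}}e^{bU}d\pi\lesssim He^{3b\delta}.$$

Now fix $t''\in(t+\delta,t')$ and put $D''=D\cap\{U<t''\}$. On $D''\cap\{U>t+\delta\}$, the gradient is bounded away from zero. Integrating (4) for $D''$ against $\pi$, and using (3) with $\chi\ge\epsilon$, gives
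$$c\epsilon\int_{D''}e^{\lambda bU}d\pi\lesssim\int_{D\cap\{U\le t+\delta\}}e^{\lambda bU}d\pi\lesssim He^{3b\delta}.$$
Thus $\int_{D''}h\lesssim He^{b(3\delta+(1-\lambda)t'')}$. Letting $\delta\to0$ and $\lambda\to1$ shows that $D$ is flat.

**Conclusion.** By induction, $V$ is flat with some height $H$. Integrating (3) gives, for each $\lambda\in(0,1)$,
$$1\le\int e^{\lambda bU}d\pi\lesssim\int_{\{|g|\le1\}}h\lesssim H.$$
Also, $1\ge\pi(U\le\delta)\gtrsim He^{-b\delta}$ for every $\delta>0$. Hence $H\asymp1$, and
$$\int e^{\lambda bU}d\pi=e^{o(b)}.\tag7$$
Markov's inequality with $\lambda\to1$ gives the upper bound in Theorem 1. The bound $h\gtrsim1$ on compact sets gives the lower bound. Finally, Jensen's inequality in (7) gives $\int U\,d\pi\to0$. ∎

### 6.3. Proof of Theorem 2

We use two elementary facts. The first is the entropy inequality: if $\mathbb Q(E)\ge1/2$, then
$$\mathbb P(E)\ge\tfrac14\exp\big(-2\,\mathrm{KL}(\mathbb Q\|\mathbb P)\big).\tag8$$

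For the second, let $\phi:V\to[0,1]$ equal $1$ on $A$ and be at most $1/2$ on a set $O$. Suppose that $K\phi\le\phi+\delta_1$ everywhere and $K^n(x,O)\ge\delta_2$ on $A$. Then $K^n\phi-\phi\le n\delta_1-\frac12\delta_2\mathbf 1_A$. Averaging along the chain gives
$$\limsup_{T\to\infty}\frac1T\sum_{\tau<T}\mathbb P(F_\tau\in A)\le\frac{2n\delta_1}{\delta_2}.\tag9$$

**The example.** Take the four feature vectors $(X^1,X^2)\in\{\pm1\}^2$, with distinct labels. Ensembles of stumps have the form $F=\frac12(x_0+x_1X^1+x_2X^2)$, and the coordinates $(x_0,x_1,x_2)$ are orthonormal. Stump $i$ updates $x_0$ and $x_i$.

Let $R$ be a large absolute constant. Choose a smooth $W\ge0$ with the following properties:

- Its only critical points are $0$, $R+1$, and $R+2$, all non-degenerate, with $W(0)=1$ and $W(R+2)=0$.
- $W'=1/R$ on $[1,R]$.
- $W\le3$ and $|W'|\le10$ on $[0,R+3]$.
- $W''=1$ outside a compact set.

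Assign the loss $W(2F)$ to $(1,1)$, the loss $F^2$ to $(1,-1)$ and $(-1,1)$, and zero loss to $(-1,-1)$. Then
$$U=W(w)+\tfrac12x_0^2+\tfrac12v^2,\qquad w=x_0+x_1+x_2,\quad v=x_1-x_2 .$$
This loss is regular. It has a long valley leading to a local minimum at $0$, and a narrow global minimum at $x^*=(0,R/2+1,R/2+1)$. Put $A=B(x^*,1/10)$.

Given $z=g+\rho\zeta'$, stump 1 is chosen when $(z_1+z_2)(z_1-z_2)\ge0$. For independent standard Gaussians $G_1,G_2$,
$$z_1+z_2=2W'(w)+\sqrt2\rho G_1,\qquad z_1-z_2=2v+\sqrt2\rho G_2.\tag{10}$$

**Rescaling.** If $F_\tau$ is the chain for the loss $\mu U(\nu x)$, then $\nu F_\tau$ is the chain for $U$ with $(\epsilon,b,\gamma,\rho)$ replaced by
$$\big(\mu\nu^2\epsilon,\ \mu b,\ \gamma/(\mu\nu^2),\ \rho/(\mu\nu)\big).$$
If (W1) fails, pass to a subsequence and take $\mu=1$ with $\nu$ large. If (W2) fails, do the same with $\mu=1/\nu$ large. It then suffices to treat $U$ in the following two cases, for constants $c_0$ and $C_0$ of our choice.

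**Case 1: $\rho\le c_0\sqrt{\epsilon/b+b^{-2}}$.** Here $b\rho^2\to0$ and $\chi=\kappa$, so (3) holds. Where $W'>0$, exact greedy selection updates only the larger of $x_1$ and $x_2$. So the added tree cannot increase $m=\min(x_1,x_2)$. The next lemma, proved in Appendix B, shows that this ratchet survives small noise.

**Lemma 6.** *For all $B,\delta>0$ there is $\varsigma_0>0$ with the following property. Let $k>0$ and $0\le\varsigma\le\varsigma_0(1+\sqrt k)$. From $y\in\mathbb R^2$, select $i=1$ if $y_1-y_2+\varsigma G\ge0$ and $i=2$ otherwise, where $G$ is standard Gaussian. Obtain $y'$ by adding a fresh $\mathcal N(k\mu_i,k)$ variable to $y_i$. There is a 1-Lipschitz function $M$ with $|M-\min(y_1,y_2)|\le1$ such that*
$$\mathbb E\,e^{M(y')-M(y)}\le e^{\delta k}$$
*for all $y$ and all $|\mu_1|,|\mu_2|\le B$.*

*Climbing the valley is expensive.* Put $k=8R^2\kappa$ and $\Lambda=R^{3/2}$. Define
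$$J=\exp\Big(\frac{bU}4+\frac12M(2Rbx_1,2Rbx_2)-\frac{bR^2}4\Big),\qquad\phi=\min\big\{1,\ e^{-b\Lambda}(e^{bU/4}+J)\big\}.$$
Then $\log J=b\,[U/4+R(m-R/4)]+\mathcal O(1)$. For large $R$, we have $\phi=1$ on $A$ and $\phi\le1/2$ on
$$O=\{|x_0|\le4,\ |v|\le1,\ |w-2|\le1\}.$$
We claim that
$$K\phi\le\phi+3e^{-b(\Lambda-1)}.\tag{11}$$

Only points with $\phi<1$ need checking. There $U\le4\Lambda$ and $m\le R/4+2\sqrt R$. Since all critical values are at most $3$, (3) gives $Ke^{bU/4}\le e^{bU/4}+e^b$.

Suppose first that $m\le R/4-2\sqrt R$. Then $J\le Ce^{-b\Lambda}$. A step $\Delta$ raises $\log J$ by at most $Cb(|\Delta|+|\Delta|^2)$, so $KJ\le e^{o(b)}J\le1$.

Otherwise, the identity $w=2m+x_0+|v|$ gives $|w-R/2|\le4\sqrt R+4R^{3/4}$. Thus $W'(w)=1/R$ and $|g|\ge1/R$. By (10),
$$\mathbb P(z_1+z_2\le0)\le e^{-1/(R\rho)^2}\le e^{-b\Lambda}.$$
On the complementary event, $y=2Rb(x_1,x_2)$ moves as in Lemma 6 with $\varsigma=\sqrt2Rb\rho$, apart from a shrinkage displacement $\mathcal O(\kappa\gamma)$. The drifts $\mu_i$ are bounded on $\{U\le4\Lambda\}$. By Cauchy–Schwarz and (3) with $\lambda=1/2$, the next state $x'$ satisfies
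$$\mathbb E[J(x');\,z_1+z_2>0]\le J(x)\exp\big(\tfrac12\kappa(-c+8R^2\delta+C\gamma)\big)\le J(x).$$
Here we choose $\delta$ small, and then $c_0$ small enough for Lemma 6. Since $\phi\le1$ on the exceptional event, (11) follows.

*Leaving the global minimum is cheaper.* Start in $A$ and put $n=\lfloor R/\epsilon\rfloor$. Define $\mathbb Q$ by keeping the selection rule and shifting the mean of the leaf noise. During the first $\lfloor3/\epsilon\rfloor$ steps, the mean of the added tree lowers only $x_0$, by $\epsilon$. Afterwards, it lowers only the selected coordinate $x_s$, by $\epsilon$.

Stop shifting at step $\tau$ if $|v|>1$, if $w$ differs from $R+2-\tau\epsilon$ by more than $1/2$, or if $x_0$ differs from $-\min(\tau\epsilon,3)$ by more than $1/2$. The last two events have probability $o(1)$, because the accumulated noise and shrinkage vanish.

In the first stage, $v$ has no drift apart from shrinkage. In the second, $W'(w)>0$, so (10) gives $v(q_1-q_2)\ge0$, and the drift $-\epsilon(q_1-q_2)$ of $v$ points toward zero. In both stages, $v^2$ increases in mean by $o(\epsilon)$ per step. Initially $v^2\le1/50$, so $|v|$ exceeds $1$ with probability at most $1/50+o(1)$. Therefore $\mathbb Q(F_n\in O)\ge1/2$.

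Before stopping, $|g|\le20$, so each step contributes at most $\kappa(|g|+1)^2/4\le111\kappa$ to the relative entropy. By (8), $K^n(x,O)\ge\frac14e^{-222Rb}$. Since $n=e^{o(b)}$, (9) and (11) bound the occupation of $A$ by
$$\exp\big(-b(R^{3/2}-222R-1-o(1))\big).$$
This is exponentially small for large $R$.

**Case 2: $\kappa\gamma\min(1,\rho^2)\ge C_0$.** Choose a small $t>0$ such that $1+t$ is a regular value and $\langle x,g\rangle\ge c|x|^2$ on the component $D$ of $\{U<1+t\}$ containing $0$. Let $\phi=e^{b(U-1-t)/2}$ on $D$ and $\phi=1$ elsewhere. Put $O=D\cap\{U\le1+t/4\}$.

On $D$, the last term in Lemma 1 is non-positive. Since $\epsilon=o(\chi)$, we get $Ke^{bU/2}\le e^{bU/2}$ on $D\setminus O$ and $Ke^{bU/2}\le2e^{bU/2}$ on $O$. By (4),
$$K\phi\le\phi+e^{-bt/4}.$$

Start in $A$, and let $\mathbb Q$ choose stump 1 for $n=\lceil T/(\gamma\epsilon)\rceil$ steps, where $T$ is a constant. Then $x_2$ is multiplied by $a$ at each step.

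Write $\bar x=(x_0,x_1)$. For $R\ge40$ we have $wW'(w)\ge-w^2/4$. Hence $\langle\bar x,P_1g\rangle\ge|\bar x|^2/2$ when $x_2=0$. Since $g$ is Lipschitz, $\langle\bar x,P_1g\rangle\ge|\bar x|^2/4-Cx_2^2$ in general. One step therefore gives
$$\mathbb E_{\mathbb Q}|\bar x'|^2\le(1-\epsilon/4)|\bar x|^2+C\epsilon(x_2^2+1/b).$$
As $\gamma\to0$, iteration yields $\mathbb E_{\mathbb Q}|F_\tau|^2\le C(a^{2\tau}+1/b)$. Fix $T$ so large that $\mathbb Q(F_n\in O)\ge1/2$.

By (1) with $\bar q_1=1/2$,
$$\mathrm{KL}(\mathbb Q\|\mathbb P)=\sum_{\tau<n}\mathbb E_{\mathbb Q}\log\frac1{q_1(F_\tau)}\le Cn(1+\rho^{-2})\le\frac{C'Tb}{C_0}.$$
Choose $C_0$ so that this is at most $bt/16$. Since $n=\mathcal O(b)$, (8) and (9) bound the occupation of $A$ by $e^{-bt/8+o(b)}$. ∎

### 6.4. Proof of Corollary 1

Choose $t>0$ with no critical value in $(0,t]$. There is $\epsilon_0\le\epsilon_1$ such that, for $\rho=\sigma$, the chain is ergodic and
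$$\int e^{bU/2}d\pi\le e^{bt/4}\qquad\text{whenever }\epsilon,\gamma\le\epsilon_0\text{ and }b\ge\epsilon_0^{-1}\log(1/\epsilon).$$
Otherwise, counterexamples with $\epsilon_0\to0$ would form a regime contradicting (7).

Fix $\epsilon\le\epsilon_0$, and let $b\to\infty$ and $\gamma\to0$. The displayed bound gives $\int_{\{U\ge t\}}U\,d\pi\to0$.

Let $\phi=e^{b\min(U,t)/2}$ and fix $\delta\in(0,t/2)$. Now $\chi\ge\kappa/2\to\infty$. Lemma 1 gives $K\phi\le\phi/2$ on $\{\delta\le U<t\}$ and $K\phi\le e^{b\delta/2+o(b)}$ on $\{U<\delta\}$. Elsewhere, $K\phi\le\phi$. Integrating against $\pi$ yields
$$\pi(2\delta\le U<t)\le e^{-b\delta/2+o(b)}.$$
Since $\delta$ is arbitrary, $\int U\,d\pi\to0$. ∎

## 7. Illustration on Synthetic Data

Trees of depth at least two that are grown top-down need not satisfy weak learning, as the familiar XOR example shows. One might expect the selection noise to repair this. At low temperature, shrinkage prevents it.

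Take all eight points of $\{\pm1\}^3$, the target $y=X^3+X^1X^2$, and $L(z,y)=\frac12(z-y)^2$. Use oblivious trees of depth two, grown greedily level by level. The minimal loss is zero.

**Statement 1.** *For every fixed $\epsilon\in(0,1/2]$ and $\gamma\in(0,1]$, the original SGLB satisfies $\liminf_{\beta\to\infty}\mathcal E\ge1/2$ on this dataset.*

*Proof.* All projectors are diagonal in the orthonormal basis of monomials. A coefficient $f$ with target $f^*\in\{0,\sqrt8\}$ evolves as
$$f'=(a-\epsilon\iota)f+\epsilon\iota f^*-\epsilon\sigma\iota\zeta,$$
where $\iota\in\{0,1\}$ indicates whether it is updated and $\zeta$ is a fresh standard Gaussian. Let $\bar f$ solve the same recursion, with the same $\iota$, but without the last term. Since $0\le a-\epsilon\iota\le a<1$, we have $\mathbb E(f-\bar f)^2=\mathcal O(\sigma^2)$ uniformly in time. Constants here depend on $\epsilon$ and $\gamma$.

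For $X^1$ and $X^2$, we have $\bar f=f^*=0$. For $X^3$, we have $\bar f\le\sqrt8/(1+\gamma)$, so a fixed residual remains. Hence the root splits on $X^3$ with probability $1-\mathcal O(\sigma^2)$ at every step. Such a tree does not update the coefficient of $X^1X^2$, whose mean is therefore $\mathcal O(\sigma)$ uniformly in time. This coefficient contributes at least $(\sqrt8-\mathcal O(\sigma))^2/16\to1/2$ to the expected loss. ∎

So, for top-down trees, the order of limits in the original analysis matters even for a convex loss.

## 8. Conclusion & Future Work

Global convergence is compatible with asymptotically greedy trees. Under weak learning, it holds for all regular losses exactly when the selection noise satisfies (W1) and (W2). The noise level of the original SGLB always meets both conditions.

Our results concern the long-run training loss on a fixed dataset, and we prove no quantitative mixing bounds. We also use exact gradients, and bounded losses require an explicit ridge term. It would be useful to remove these restrictions and to find how the two thresholds depend on the sample size and the number of features.

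## References

- Azizian, W., Iutzeler, F., Malick, J., and Mertikopoulos, P. What is the long-run distribution of stochastic gradient descent? A large deviations analysis. arXiv:2406.09241, 2024.
- Bierstone, E. and Milman, P. Semianalytic and subanalytic sets. *Publ. Math. IHÉS*, 67:5–42, 1988.
- Burns, M., Hou, Q., and Huang, M. Provable accuracy bounds for hybrid dynamical optimization and sampling. arXiv:2410.06397, 2024.
- Ding, Z., Li, Q., Lu, J., and Wright, S. Random coordinate Langevin Monte Carlo. *COLT*, 2021.
- Freidlin, M. and Wentzell, A. *Random Perturbations of Dynamical Systems*. Springer, 1998.
- Hajek, B. Cooling schedules for optimal annealing. *Math. Oper. Res.*, 13, 1988.
- Kifer, Y. *Random Perturbations of Dynamical Systems*. Birkhäuser, 1988.
- Łatuszyński, K., Roberts, G., and Rosenthal, J. Adaptive Gibbs samplers and related MCMC methods. *Ann. Appl. Probab.*, 23, 2013.
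- Lu, H. and Mazumder, R. Randomized gradient boosting machine. *SIAM J. Optim.*, 30, 2020.
- Ma, Y.-A., Chen, T., and Fox, E. A complete recipe for stochastic gradient MCMC. *NeurIPS*, 2015.
- Malinin, A., Prokhorenkova, L., and Ustimenko, A. Uncertainty in gradient boosting via ensembles. *ICLR*, 2021.
- Mandelbaum, A. Continuous multi-armed bandits and multiparameter processes. *Ann. Probab.*, 15, 1987.
- Meyn, S. and Tweedie, R. *Markov Chains and Stochastic Stability*. Springer, 1993.
- Naldi, E., Rando, M., Rosasco, L., and Villa, S. Langevin for nonconvex optimization: exact, inexact and zeroth-order. arXiv:2607.22353, 2026.
- Raginsky, M., Rakhlin, A., and Telgarsky, M. Non-convex learning via stochastic gradient Langevin dynamics: a nonasymptotic analysis. *COLT*, 2017.
- Ustimenko, A., Beliakov, A., and Prokhorenkova, L. Gradient boosting performs Gaussian process inference. *ICLR*, 2023.
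- Ustimenko, A. and Beznosikov, A. Ito diffusion approximation of universal Ito chains for sampling, optimization and boosting. *ICLR*, 2024.
- Ustimenko, A. and Prokhorenkova, L. SGLB: Stochastic Gradient Langevin Boosting. *ICML*, 2021.

## Appendix A. Proof of Lemma 2

By dissipativity, the sets $\{|g|\le\delta\}$ are compact and shrink to $Z=\{g=0\}$.

If the critical points are non-degenerate, there are finitely many, and $g$ is a diffeomorphism near each. The inequality holds with $\vartheta=1/2$. Preimages of line segments give the required curves.

For analytic $U$, we use two classical results (see Bierstone and Milman, 1988).

- The Łojasiewicz inequality: near any point $x_*$, an analytic function $f$ satisfies $|\nabla f|\ge c|f-f(x_*)|^\vartheta$ for some $\vartheta\in(0,1)$.
- A compact analytic set has finitely many components, and points of one component are joined within it by curves of uniformly bounded length.

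The second result shows that $U$ is constant on each $Z_j$. The first, with compactness, gives the stated inequality.

Finally, apply the Łojasiewicz inequality to $f=|g|^2$ near $Z$, with exponent $\vartheta'$. A negative gradient flow line of $f$ started in $Z_j(\delta)$ stays there. Its length is at most $\int_0^{\delta^2}c^{-1}u^{-\vartheta'}du$, and it converges to a point of $Z_j$. Two such flow lines and a curve inside $Z_j$ join any two points of $Z_j(\delta)$. ∎

## Appendix B. Proof of Lemma 6

Write $u=|y_1-y_2|$.

*Small $k$.* Put $\nu=1/(20(B+1))$ and
$$M=-\nu\log\big(e^{-y_1/\nu}+e^{-y_2/\nu}\big).$$
The partial derivatives $M_1,M_2$ are positive and sum to one, and $\partial_i^2M=-M_1M_2/\nu$. The third derivatives are bounded. For $k\le1$, Taylor's formula gives
$$\mathbb E\big[e^{M(y')-M(y)}\,\big|\,i\big]\le1+k\Big((B+1)M_i-\frac{M_1M_2}{2\nu}\Big)+C_Bk^{3/2}.$$

The derivative in the larger coordinate is $M_-=(1+e^{u/\nu})^{-1}\ge\frac12e^{-u/\nu}$. If $\varsigma_0\le\nu/2$, then $\varsigma\le\nu$. A Chernoff bound shows that the smaller coordinate is selected with probability at most $e^{1/2-u/\nu}\le4M_-$. Hence $\mathbb E M_i\le5M_-\le10M_1M_2$.

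The term of order $k$ therefore has non-positive mean. The expectation is at most $1+C_Bk^{3/2}\le e^{\delta k}$ for $k\le k_0$, where $k_0\in(0,1]$ depends only on $B$ and $\delta$.

*The case $k>k_0$.* Take $M=\min(y_1,y_2)$. It increases only if the smaller coordinate is selected, and then by at most $u$. This selection requires $u\le\varsigma|G|$. Thus
$$\mathbb E\,e^{M(y')-M(y)}\le\mathbb E\,e^{\varsigma|G|}\le e^{\varsigma+\varsigma^2/2}\le e^{\delta k},$$
provided that $\varsigma_0$ is small enough in terms of $k_0$ and $\delta$. ∎
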